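\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{A Short Convergence Proof for the Outer Approximation Method in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gibali, Reich and Zalas proved the norm convergence of an outer approximation method for variational inequalities with a Lipschitz continuous and strongly monotone operator in a real Hilbert space. Their proof reduces the method to a hybrid steepest descent iteration and then invokes the convergence theory of the latter. We give a short, self-contained proof which applies one projection inequality at two points. The first application yields a recursion that accounts for both boundedness and norm convergence. The second yields asymptotic feasibility, once it is read backwards from a subsequence along which the distance to the constraint set attains its upper limit.

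\medskip\noindent\textbf{Keywords:} Cutter; outer approximation; strong convergence; variational inequality.

\noindent\textbf{AMS Subject Classification:} 47H09; 47J20; 47J25; 65K15.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$. Suppose that $F\colon\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous and $\alpha$-strongly monotone, where $L,\alpha>0$, that is,
\[
\|Fx-Fy\|\le L\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2
\]
for all $x,y\in\mathcal H$. The \emph{variational inequality} VI($F$, $C$) asks for a point $x^*\in C$ such that
\begin{equation}\label{eq:VI}
\langle Fx^*,p-x^*\rangle\ge0\quad\text{for all }p\in C.
\end{equation}
It is classical that there is exactly one such point, namely the fixed point of the strict contraction $P_C(\id-\alpha L^{-2}F)$; see \cite[Theorem 46.C]{Zeidler}.

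When $P_C$ is expensive to evaluate, one can project instead onto a half-space which contains $C$ and changes from step to step. This is the \emph{outer approximation method}. Fukushima \cite{Fukushima} obtained the half-spaces from subgradients. Cegielski \emph{et al.} \cite{CGRZ13} obtained them from a cutter, and Gibali \emph{et al.} \cite{GRZ15} from a sequence of cutters. These three papers are set in Euclidean space. In Hilbert space, He and Yang \cite{HeYang} treated a related method for finite intersections of sublevel sets.

The subject of this note is the Hilbert space theorem of Gibali, Reich and Zalas \cite[Theorem 3.1]{GRZ17}. Its proof passes to an auxiliary sequence generated by the hybrid steepest descent method. A five-part lemma \cite[Lemma 3.2]{GRZ17} transfers hypotheses and conclusions between the two sequences, and a further lemma puts the regularity hypothesis into $\varepsilon$--$\delta$ form. The convergence itself is then imported from Cegielski and Zalas \cite[Lemma 9 and Theorem 12]{CZ13}. The sequel \cite{CGRZ20} quotes the theorem without a new proof. For related methods, a common alternative is Maing\'e's case distinction \cite{Mainge} combined with weak cluster points; see, for example, \cite[Theorem 3]{PN}.

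The proof given here needs no reduction to another method, no case distinction and no weak compactness. Apart from the existence of $x^*$, it relies only on the characterization of the metric projection. Its main point is the following observation. Let $D$ be the upper limit of the distances from the iterates to $C$. One step of the method increases this distance by at most a vanishing amount. So, if the distances tend to $D$ along a subsequence, then they also do so one step earlier, and the residual of that step tends to zero. This can be repeated any number of times, and the regularity hypothesis then gives $D=0$.

Several ingredients are not new. The closest argument is in \cite[Section 4]{CGRZ13}. There boundedness and asymptotic feasibility are established in the same order as here, and versions of inequalities \eqref{eq:basic} and \eqref{eq:descent} below appear for a single cutter in $\mathbb R^n$. That paper handles feasibility with the quasi-shrinking modulus of Yamada and Ogura \cite{YO}. The observation above replaces this modulus; it is in the spirit of LaSalle's invariance principle \cite{LaSalle}. The way we iterate \eqref{eq:recursion} is the usual argument behind Xu's lemma \cite[Lemma 2.5]{Xu}. Our descriptions of \cite{CZ13} and \cite{GRZ15} follow the account in \cite{GRZ17}.

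Section \ref{sec:prelim} recalls the projection inequality. Section \ref{sec:OAM} states the theorem, which is proved in Subsection \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Let $K\subseteq\mathcal H$ be nonempty, closed and convex. The metric projection $P_Ky$ of $y\in\mathcal H$ is the unique point of $K$ satisfying
\begin{equation}\label{eq:char}
\langle p-P_Ky,\,y-P_Ky\rangle\le0\quad\text{for all }p\in K.
\end{equation}
The distance function $d(y,K)=\|y-P_Ky\|$ is $1$-Lipschitz continuous in $y$.

\begin{definition}
An operator $T\colon\mathcal H\to\mathcal H$ with $\fix T\ne\emptyset$ is a \emph{cutter} if $\langle p-Tx,x-Tx\rangle\le0$ whenever $x\in\mathcal H$ and $p\in\fix T$.
\end{definition}

The following inequality is standard.

\begin{lemma}\label{lem:proj}
For $y\in\mathcal H$, $p\in K$ and $\theta\ge0$, we have
\[
\|y+\theta(P_Ky-y)-p\|^2\le\|y-p\|^2-\theta(2-\theta)\,d(y,K)^2 .
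\]
\end{lemma}

\begin{proof}
The left-hand side equals $\|y-p\|^2-2\theta\langle y-p,y-P_Ky\rangle+\theta^2d(y,K)^2$, and $\langle y-p,y-P_Ky\rangle\ge d(y,K)^2$ by \eqref{eq:char}.
\end{proof}

\section{Outer approximation method}\label{sec:OAM}

\begin{theorem}[Gibali, Reich and Zalas]\label{th:main}
Let $F$, $C$ and $x^*$ be as in the Introduction and let $\varepsilon>0$. For $k=0,1,2,\ldots$, let $T_k$ be a cutter with $C\subseteq\fix T_k$, let $\lambda_k\ge0$ and let $\alpha_k\in[\varepsilon,2-\varepsilon]$. Starting from any $x^0\in\mathcal H$, define
\begin{equation}\label{eq:method}
z^k:=x^k-\lambda_kFx^k,\qquad x^{k+1}:=z^k+\alpha_k(P_{H_k}z^k-z^k),
\end{equation}
where
\begin{equation}\label{eq:Hk}
H_k:=\{z\in\mathcal H\mid\langle z-T_kx^k,\,x^k-T_kx^k\rangle\le0\}.
\end{equation}
\begin{enumerate}[(i)]
\item If $\limsup_k\lambda_k<2\alpha/L^2$, in particular if $\lambda_k\to0$, then $\{x^k\}_{k=0}^\infty$ is bounded.
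\item Suppose that $\lambda_k\to0$ and that, for some integer $s\ge1$, every subsequence $\{n_k\}_{k=0}^\infty$ of $\{k\}_{k=0}^\infty$ satisfies
\begin{equation}\label{eq:reg}
\lim_{k\to\infty}\sum_{l=0}^{s-1}\|T_{n_k-l}x^{n_k-l}-x^{n_k-l}\|=0
\quad\Longrightarrow\quad\lim_{k\to\infty}d(x^{n_k},C)=0 .
\end{equation}
Then $d(x^k,C)\to0$.
\item If the hypotheses of (ii) hold and $\sum_{k=0}^\infty\lambda_k=\infty$, then $\|x^k-x^*\|\to0$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) have exactly the hypotheses of \cite[Theorem 3.1]{GRZ17}. Boundedness is asserted there with no restriction on $\lambda_k$, and in that form it is false. Indeed, take $\mathcal H=C=\mathbb R$, $F=T_k=\id$, $x^0=1$ and $\lambda_k=\lambda>2=2\alpha/L^2$. Then $x^k=(1-\lambda)^k$ is unbounded. The restatement in \cite[Theorem 1.1]{CGRZ20} accordingly assumes that $\lambda_k\to0$. Part (i) contains this corrected assertion, and the example shows that its constant cannot be increased.

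\subsection{Convergence analysis}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put
\[
e_k:=\|x^k-x^*\|,\quad d_k:=d(x^k,C),\quad r_k:=\|T_kx^k-x^k\|,\quad b:=\|Fx^*\|.
\]
The cutter property gives $C\subseteq H_k$, and comparing \eqref{eq:Hk} with \eqref{eq:char} gives $T_kx^k=P_{H_k}x^k$. Thus $r_k=d(x^k,H_k)\le d_k\le e_k$. Since $\alpha_k(2-\alpha_k)\ge\varepsilon^2$, Lemma \ref{lem:proj} yields
\begin{equation}\label{eq:basic}
\|x^{k+1}-p\|^2+\varepsilon^2d(z^k,H_k)^2\le\|z^k-p\|^2\quad\text{for all }p\in C.
\end{equation}

\emph{Part (i).} We have $\|Fx^k\|\le Le_k+b$. By strong monotonicity and by \eqref{eq:VI} with $p=P_Cx^k$,
\[
\langle Fx^k,x^k-x^*\rangle\ge\alpha e_k^2+\langle Fx^*,x^k-P_Cx^k\rangle\ge\alpha e_k^2-bd_k .
\]
Choose $c>0$ such that $2\alpha-\lambda_kL^2\ge2c$ and $c\lambda_k\le1$ for all large $k$. For such $k$, inequality \eqref{eq:basic} with $p=x^*$ gives
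\begin{align}
e_{k+1}^2&\le e_k^2-2\lambda_k(\alpha e_k^2-bd_k)+\lambda_k^2(Le_k+b)^2\notag\\
&\le(1-c\lambda_k)e_k^2+c\lambda_k\beta_k,\label{eq:recursion}
\end{align}
where
\[
\beta_k:=\frac bc\bigl(2d_k+\lambda_k(2Le_k+b)\bigr)-e_k^2 .
\]
If $B\ge0$ and $\beta_k\le B$ for all large $k$, then $e_{k+1}^2-B\le(1-c\lambda_k)(e_k^2-B)$ from some index $m$ on. Hence
\begin{equation}\label{eq:product}
e_k^2\le B+e_m^2\prod_{j=m}^{k-1}(1-c\lambda_j)\quad\text{for all }k>m,
\end{equation}
with all factors in $[0,1]$. Such a $B$ exists: since $d_k\le e_k$ and $\{\lambda_k\}$ is bounded, there is a constant $A$ with $\beta_k\le A(e_k+1)-e_k^2\le A+A^2/4$. So $\{e_k\}$ is bounded.

\medskip
\emph{Part (ii).} Inequality \eqref{eq:basic} with $p=P_Cz^k$ gives
\[
d_{k+1}^2+\varepsilon^2d(z^k,H_k)^2\le d(z^k,C)^2 .
\]
By (i), the sequences $\{r_k\}$ and $\{d_k\}$ are bounded and $\|z^k-x^k\|=\lambda_k\|Fx^k\|\to0$. As distance functions are $1$-Lipschitz continuous, we may replace $z^k$ by $x^k$ at the cost of an error $\delta_k\to0$:
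\begin{equation}\label{eq:descent}
0\le\varepsilon^2r_k^2\le d_k^2-d_{k+1}^2+\delta_k .
\end{equation}
Let $D:=\limsup_kd_k<\infty$ and choose a subsequence with $d_{n_k+1}\to D$. Along $\{n_k\}$, the right-hand side of \eqref{eq:descent} is nonnegative and has upper limit at most $D^2-D^2=0$, so it tends to zero. Therefore
\[
r_{n_k}\to0\quad\text{and}\quad d_{n_k}\to D .
\]
The second limit allows us to repeat the argument with $n_k-1$ in place of $n_k$. By induction, $r_{n_k-l}\to0$ for every fixed $l\ge0$. Now \eqref{eq:reg} gives $D=\lim_kd_{n_k}=0$.

\medskip
\emph{Part (iii).} Since $d_k\to0$, $\lambda_k\to0$ and $\{e_k\}$ is bounded, we have $\limsup_k\beta_k\le0$. Thus \eqref{eq:product} holds for every $B>0$, with $m$ depending on $B$. The product there is at most $\exp(-c\sum_{j=m}^{k-1}\lambda_j)$, which tends to zero. Hence $\limsup_ke_k^2\le B$ for every $B>0$, that is, $e_k\to0$.
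\end{proof}

\begin{remark}
The subsequence in part (ii) does not depend on $s$. Consequently, \eqref{eq:reg} can be weakened so that no window length is prescribed. It suffices to assume that $d(x^{n_k},C)\to0$ along every subsequence for which $\|T_{n_k-l}x^{n_k-l}-x^{n_k-l}\|\to0$ for all fixed $l\ge0$.
\end{remark}

\begin{remark}
The same proof covers the hybrid steepest descent theorem \cite[Theorem 2.17]{GRZ17}, on which the original argument rests. Consider the iteration $z^{k+1}:=S_kz^k-\lambda_{k+1}FS_kz^k$, where $\lambda_k\to0$ and, for some $\rho>0$,
\[
\|S_kz-p\|^2+\rho\|S_kz-z\|^2\le\|z-p\|^2\quad\text{for all }z\in\mathcal H,\ p\in C,\ k\ge0.
\]
Put $x^{k+1}:=S_kz^k$ and $r_k:=\|S_kz^k-z^k\|$. For $k\ge1$ we have $z^k=x^k-\lambda_kFx^k$, and \eqref{eq:basic} holds with $\rho r_k^2$ as its second term. Part (i) is unchanged, so $z^k-x^k\to0$, and \eqref{eq:descent} holds with $\rho$ in place of $\varepsilon^2$. Parts (ii) and (iii) then follow as before, with \eqref{eq:reg} assumed for $S_k$ and $z^k$.
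\end{remark}

\end{document}
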